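# Robust Policies for Markov Decision Processes with a Hidden Environment: Undecidable Values and EXPTIME-Complete Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller must often be designed before it is known which of several candidate models describes the real system. In a Multi-Environment Markov Decision Process (MEMDP), the state is observed, one of finitely many transition functions is in force throughout, and the agent maximizes its worst-case probability of success. Whether this value can be compared with a rational threshold has been open since the model was introduced in 2014, even for two environments. The best known algorithm for approximating it uses exponential space. In this work we settle both problems. We prove that the threshold problem is undecidable with two environments and 25 states. We then compute near-optimal robust policies in exponential time, by running a plug-in solver on a deliberately mismatched model, and show that approximation is EXPTIME-complete already for two environments. The undecidability proof also extends to discounted rewards and to the termination probability of one-counter MDPs.

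## 1 Introduction

Markov Decision Processes (MDPs) are the standard model of sequential decisions, and a known MDP can be solved in polynomial time. In applications such as treatment planning, however, the data often support several models. One of them is correct, it does not change, and a single policy has to work for all of them.

Robust dynamic programming (Iyengar 2005; Nilim and El Ghaoui 2005) does not solve this problem, because it lets the model be chosen separately at every state-action pair. Li et al. (2022) proposed a way to handle coupled choices. They regard the perturbation of the model as a second player, give an approximate model to a plug-in equilibrium solver, and bound the loss by the model errors accumulated along a trajectory. For their *homogeneous perturbation*, which is shared by all state-action pairs, the second player has a single information set. Their results concern finite horizons and sample complexity.

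In this work we study a related problem from verification. A single hidden choice from a finite set, with an unbounded horizon, is exactly the MEMDP of Raskin and Sankur (2014). They proved that the threshold problem is NP-hard for two environments, gave an approximation procedure, and left decidability open. For any number of environments, approximation was later placed in doubly exponential space (Chatterjee et al. 2025) and then in exponential space (Bordais and Raskin 2026). To our knowledge, both decidability and the complexity of approximation have remained open.

The usual undecidability proofs for partially observable MDPs do not apply here. They move probability between hidden states, whereas the hidden part of an MEMDP never moves. With two environments, the agent's knowledge is one likelihood ratio, which can only be multiplied by constants.

**Our Contributions.**

1. We compute an $\epsilon$-optimal robust policy in exponential time, for parity objectives and any number of environments (Theorem 1).
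2. We prove that the exact threshold problem is undecidable for reachability, two environments and 25 states (Theorem 2). This is our main result.
3. We prove that approximation is EXPTIME-complete, already for reachability and two environments (Theorem 3).

The proof of Theorem 2 shows that value iteration on ten states can carry out any computation while a weighted sum of its iterates stays known in closed form. As a further consequence, the threshold problem for one-counter MDPs is undecidable.

## 2 Problem Formulation

### 2.1 Markov Decision Process (MDP)

An MDP has a finite state set $\mathcal S$, a finite nonempty set of actions at each state, an initial state $s_0$, and rational transition probabilities $P(s'|s,a)$. A *policy* chooses actions from the history and may use private random coins.

A *parity objective* assigns an integer to each state. A run wins if the least integer seen infinitely often is even. Reaching an absorbing target state is a special case.

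### 2.2 Multi-Environment MDP (MEMDP)

An MEMDP $M$ has $k$ transition functions $P_1,\dots,P_k$ on common states and actions, and one parity objective. Let $\mathcal V_i^\pi$ be the probability that $\pi$ wins under $P_i$. The policy is not told $i$, and the robust value is
$$\mathrm{val}(M)=\sup_\pi\min_{i}\mathcal V_i^\pi .$$
Numbers are written in binary, and $|M|$ is the length of the description of $M$. We study two problems.

- **Threshold problem.** Given $M$ and a rational $\theta$, decide whether $\mathrm{val}(M)\ge\theta$.
- **Gap problem.** Given also a rational $\epsilon\in(0,1)$, accept if $\mathrm{val}(M)\ge\theta$ and reject if $\mathrm{val}(M)<\theta-\epsilon$.

We write $\eta$ for the smallest nonzero total variation distance $\mathrm{TV}(P_i(\cdot|s,a),P_j(\cdot|s,a))$, with $\eta=1$ if there is none. Note that $\eta\ge2^{-2|M|}$.

### 2.3 A Simple Example

A coin shows heads with probability $1/3$ in environment 1 and $2/3$ in environment 2. Suppose that it has shown $n$ heads. The agent may keep tossing, but another head ends the game with payoff 0. It may instead stop and take a bet that pays $1$ in environment 1 and $-1/3$ in environment 2.

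Stopping after $n+d$ tails contributes $(2/9)^n\phi(d)$ to the sum of the two expected payoffs, where $\phi(d)=(2/3)^d(1-2^{-d}/3)$.

| $d$ | $-2$ | $-1$ | $0$ | $1$ | $2$ |
|---|---|---|---|---|---|
| $\phi(d)$ | $-3/4$ | $1/2$ | $2/3$ | $5/9$ | $11/27$ |

The agent therefore waits for exactly $n$ steps. In this way one hidden bit enforces a deadline that no finite state space could store.

## 3 Methodology

We first describe the game behind an MEMDP, then present the algorithm, and finally state its guarantee and the two lower bounds.

### 3.1 MEMDP as a Zero-sum Game

As in the homogeneous perturbation of Li et al. (2022), player 1 picks $\pi$, and player 2 makes one hidden move $i$ that acts at all state-action pairs. The payoff is $\mathcal V_i^\pi$. A mixed strategy of player 2 is a point $b$ of the probability simplex $\Delta$ on $\{1,\dots,k\}$, and every such $b$ satisfies
$$\mathrm{val}(M)\le\sup_\pi\sum_i b_i\mathcal V_i^\pi. \tag{1}$$

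For the lower bounds we build games in which the equilibrium strategy of player 2 is known in advance. The best response of player 1 is then a problem of the following kind.

**Definition 1.** A *two-weight MDP* is an MDP in which every transition $(s,a,s')$ carries rational weights $\alpha_1,\alpha_2\in[0,1]$. There are also *stop* actions, which end the run and carry rational payoffs $g_1,g_2\in[-1,1]$. We require the products of the $\alpha_1$ and of the $\alpha_2$ to tend to 0 along every infinite path. Let $X_j$ be the product of the $\alpha_j$ before stopping, and set
$$J_j(\pi)=\mathbb E^\pi[X_jg_j],\qquad J^*=\sup_\pi\big(J_1(\pi)+J_2(\pi)\big).$$
A run that never stops contributes 0.

**Lemma 1.** From a two-weight MDP with $n$ states, one can compute in polynomial time a two-environment reachability MEMDP $M$ with $2n+3$ states and
$$\mathrm{val}(M)=\tfrac12+\tfrac14J^* .$$
Equality holds in (1) for $b=(\frac12,\frac12)$. If a deterministic policy attains $J^*$, then a deterministic policy attains $\mathrm{val}(M)$.

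### 3.2 Method for Parity Objectives

The best response to a mixed strategy depends on the posterior over environments, which takes infinitely many values. We replace $M$ by a slightly mismatched model whose posteriors lie exactly on a finite grid.

Let $\Delta_N=\{b\in\Delta:Nb\in\mathbb Z^k\}$. To round $b\in\Delta$, draw $U$ uniformly from $[0,1)$ and define $c\in\Delta_N$ by
$$Nc_i=\Big\lfloor U+N\sum_{j\le i}b_j\Big\rfloor-\Big\lfloor U+N\sum_{j<i}b_j\Big\rfloor .$$
The law $\lambda(\cdot|b)$ of $c$ has at most $k$ atoms. Moreover $\mathbb Ec=b$, $|c_i-b_i|\le1/N$, and $c=b$ whenever $b\in\Delta_N$.

Fix $(s,a)$ and omit it from the notation. For $b\in\Delta_N$ put
$$P_b(s')=\sum_ib_iP_i(s'),\qquad b_i^{s'}=\frac{b_iP_i(s')}{P_b(s')},$$
with $b^{s'}=b$ if $P_b(s')=0$. Let $\bar M$ be the ordinary MDP on $\mathcal S\times\Delta_N$ that inherits the objective of $M$ and moves from $(s,b)$ to $(s',c)$ with probability
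$$\bar P(s',c)=P_b(s')\,\lambda(c|b^{s'}).$$

> **Algorithm 1: Robust policy from a mismatched model**
>
> **Input:** an MEMDP $M$ and $\epsilon\in(0,1)$.
> 1. Set $N=\lceil64k^3/(\eta^4\epsilon^2)\rceil$ and build $\bar M$.
> 2. Use an MDP solver to find a memoryless policy $\bar\pi$ that is optimal from every state of $\bar M$.
> 3. For each $b\in\Delta_N$, define a policy $\pi_b$ for $M$. It keeps a register that starts at $b$, updates it by Bayes' rule followed by rounding with private coins, and acts as $\bar\pi$ does.
> 4. Compute the matrix $A(b,i)=\mathcal V_i^{\pi_b}$.
> 5. Solve the zero-sum matrix game $A$, obtaining its value $\hat v$ and an optimal row mixture $\mu$.
>
> **Output:** $\hat v$ and the policy $\hat\pi$ that draws $b\sim\mu$ and follows $\pi_b$.

### 3.3 Theoretical Analysis

We outline each argument here. Complete proofs are in Appendices B and C.

**Theorem 1.** Algorithm 1 runs in time $\mathrm{poly}(|M|)\cdot(2k/(\eta\epsilon))^{O(k)}$, and
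$$\mathrm{val}(M)-\epsilon\le\hat v=\min_i\mathcal V_i^{\hat\pi}\le\mathrm{val}(M).$$

*Proof overview.* In the mismatched model, rounding leaks a little information about the environment. In the real model it leaks none. The two differ by at most $k/(2N)$ on average per step, and only at steps that distinguish two environments still considered possible. The potential $\sum_i\sqrt{b_i}$ bounds the expected number of such steps by $8\sqrt{kN}/\eta^2$. The total error therefore vanishes as $N$ grows, although the horizon is infinite.

Our main theorem shows that the tolerance $\epsilon$ cannot be removed.

**Theorem 2.** For reachability MEMDPs with two environments and 25 states, each of the following questions is undecidable:

- (a) Is $\mathrm{val}(M)\ge\theta$?
- (b) Is there a policy $\pi$ with $\mathcal V_1^\pi\ge\theta$ and $\mathcal V_2^\pi\ge\theta$?
- (c) Is $\mathrm{val}(M)>\theta$?

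This remains true if only deterministic policies are allowed.

*Proof overview.* We reduce from the halting problem for queue machines (Appendix A).

**Step 1.** We simulate the machine by value iteration. For an MDP with transitions $Q$, write $(\Phi v)(s)=\max_a\sum_{s'}Q(s'|s,a)v(s')$.

**Lemma 2.** Given a queue machine with its input and a sign $\varsigma\in\{-1,1\}$, one can compute a ten-state MDP, a rational vector $v_0$ with $\|v_0\|_\infty\le1/20$, and a rational $\Sigma_0$ with the following property. Let $m_n$ be the average of the ten entries of $\Phi^nv_0$, and let
$$\Sigma=\sum_{n\ge0}9^{-n}m_n .$$
If the machine never halts, then $\Sigma=\Sigma_0$. If it halts, then $\varsigma(\Sigma-\Sigma_0)>0$.

The difficulty is that every maximization leaves a trace in $\Sigma$, yet $\Sigma_0$ must be known without running the machine. We encode the configuration as a number $r_n$ and arrange that step $n$ leaves a trace proportional to $r_n^2-r_{n+1}^2/R^2$, for a large constant $R$. These traces telescope.

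**Step 2.** We use the coin of Section 2.3 to draw a random $n$ and make the agent play the ten-state MDP for exactly $n$ steps. This gives a two-weight MDP with $J^*=\frac3{16}+\frac14\Sigma$.

**Step 3.** Lemma 1 turns it into an MEMDP.

Finally, exponential time is the right bound for approximation.

**Theorem 3.** The gap problem is EXPTIME-complete. It is EXPTIME-hard already for reachability with two environments.

*Proof overview.* The log-likelihood ratio of the two environments stores the memory of a polynomial-space verifier, and the agent acts as the prover. The agent reports the bits that the verifier reads. At a random time it must undo the stored number in a way consistent with its last report. Any failure makes the two likelihoods unequal, which is penalized through the inequality of arithmetic and geometric means.

## 4 Cases and Extensions

### 4.1 Few Environments

If the probabilities are fractions written in unary, then $1/\eta\le|M|^2$. For every fixed $k$, Algorithm 1 then runs in time polynomial in $|M|$ and $1/\epsilon$.

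### 4.2 Bayesian and Discounted Objectives

By Lemma 1, Theorem 2(a) and (c) also hold for the Bayes-optimal value under the uniform prior on two models.

They hold for discounted rewards as well, for every rational $\gamma\in[2/3,1)$. In the construction of Appendix B.2, divide the weights $1/3$ and $2/3$ by $\gamma$. Build the MEMDP of Appendix C.1, and give reward $+1$ per step in *win*, $-1$ in *lose*, and 0 elsewhere.

Mass that is split equally between *win* and *lose* contributes nothing. A run that loops $n$ times, plays $t$ steps and stops is absorbed at time $n+t+3$, so discounting cancels the change of weights. The argument of Appendix C.1 then shows that the robust value and the Bayes value both equal $\gamma^3J^*/(2(1-\gamma))$, with $J^*$ as in Appendix B.2.

### 4.3 Extension to One-Counter MDPs

In a one-counter MDP (Brázdil et al. 2010), every transition changes a counter by $-1$, $0$ or $1$. The counter starts at 1, and the run *terminates* when it reaches 0. The maximal termination probability can be approximated (Brázdil et al. 2013). Comparing it with a threshold is at least as hard as the Positivity problem for linear recurrences (Piribauer and Baier 2024), and to our knowledge its decidability was open.

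**Theorem 4.** It is undecidable whether the maximal termination probability of a one-counter MDP is at least a given rational. The same holds for strict inequality.

*Proof.* Take the MDP $Q$ and the vector $v_0$ of Lemma 2. Add an initial state that, with probability $2/9$, increments the counter and loops. Otherwise it moves to a uniformly random one of the ten states.

On entering one of these states $s$, the counter is decremented and then incremented with probability $\frac12+v_0(s)$. The agent then picks an action $a$. With probability $1/2$ the run moves to a sink where the counter never changes. Otherwise the counter is decremented and the next state is drawn from $Q(\cdot|s,a)$.

Let $w_n(s)$ be the maximal termination probability on entering $s$ with counter $n+1$. Then $w_0=\frac34+\frac12v_0$, and $w_n=\frac12\Phi w_{n-1}$ for $n\ge1$. Hence $w_n=2^{-n}(\frac34+\frac12\Phi^nv_0)$. The value at the initial state is
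$$\sum_{n\ge0}\frac79\Big(\frac29\Big)^n2^{-n}\Big(\frac34+\frac{m_n}2\Big)=\frac{21}{32}+\frac7{18}\Sigma .$$
Compare it with $\frac{21}{32}+\frac7{18}\Sigma_0$, using $\varsigma=-1$ for the weak inequality and $\varsigma=1$ for the strict one. ∎

## 5 Discussions

**Degree of undecidability:** By Theorem 1, the statement $\mathrm{val}(M)<\theta$ is semi-decidable. With the reduction of Theorem 2, the threshold problem is $\Pi^0_1$-complete.

**Number of environments:** With one environment, both problems are solvable in polynomial time. Two is therefore the least possible number in Theorems 2 and 3. We have not tried to minimize the number of states.

**Precision:** Theorem 3 uses binary probabilities and an exponentially small $\epsilon$. It is consistent with the PSPACE bound of Bordais and Raskin (2026) for unary probabilities. We do not determine the complexity for constant $\epsilon$ with binary probabilities.

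**Comparison with the plug-in analysis of Li et al. (2022):** Their model error comes from sampling and is summed over a finite horizon. Ours is introduced on purpose to make the game finite, and a potential function takes the place of the horizon. The game formulation resembles theirs, and the plug-in scheme of Algorithm 1 follows their work. The encodings in Lemma 2 and Theorem 3 have no counterpart there.

## 6 Related Work

For MEMDPs with many environments, winning with probability one, or arbitrarily close to one, is PSPACE-complete (van der Vegt, Jansen, and Junges 2023; Chatterjee et al. 2025). Steimle, Kaufman, and Denton (2021) prove PSPACE-hardness of the finite-horizon Bayesian problem with many models. The closest work to Theorem 1 is that of Bordais and Raskin (2026), who also identify the robust value with the least Bayesian value. For general partially observable MDPs, even approximation is undecidable (Madani, Hanks, and Condon 2003).

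Coupled uncertainty sets are studied by Wiesemann, Kuhn, and Rustem (2013) and, for average rewards, by Wang and Si (2026). Recent preprints treat dynamic programming under a fixed unknown model (arXiv:2612.16353) and the complexity of discounted problems with polytopic uncertainty (arXiv:2612.22698).

Several of our tools have earlier sources. Interpolation on a grid of beliefs goes back to Lovejoy (1991), and reading a mean-preserving split as a signal is due to Aumann and Maschler (1995). The audits in Theorem 3 resemble countdown games (Jurdziński, Sproston, and Laroussinie 2008), and the verifier follows Goldwasser, Kalai, and Rothblum (2015).

The closest work to Lemma 2 is that of Piribauer and Baier (2024). They store a linear recurrence in differences of optimal values and load a counter with a geometric variable, and we use both devices. Balaji et al. (2019) simulate straight-line programs by value iteration, and Varonka and Watanabe (2025) study reachability for Bellman operators. Encoding a tape in a real number is classical (Koiran, Cosnard, and Garzon 1994). Our telescoping sum was suggested by the expansion of $x^2$ into sawtooth functions used by Yarotsky (2017). What is new is a simulation of arbitrary machines whose total value is a known rational whenever the machine does not halt.

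## 7 Conclusion

We treated the hidden environment of an MEMDP as an opponent who moves once. A plug-in solver on a mismatched finite model finds a near-optimal robust policy in exponential time, and the gap problem is EXPTIME-complete. Exact comparison with a threshold is undecidable as soon as the opponent has two choices.

## Appendix A: Standard Facts and Lemmas

**Parity MDPs.** In a finite MDP with a parity objective, a deterministic memoryless policy that is optimal from every state exists. It can be computed in polynomial time, together with its winning probabilities (Chatterjee, Jurdziński, and Henzinger 2004). This includes the evaluation of finite Markov chains.

**Queue machines.** A queue machine has finitely many controls, a finite alphabet, and a nonempty queue. A step removes the front symbol. Depending on that symbol and the control, it then selects a new control and appends a *nonempty* word. Steps are always defined, so the run is infinite. We say that the machine *halts* if it ever visits a designated halting control.

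Halting is undecidable. Ordinary queue automata simulate Turing machines. A step that would append nothing can append a dummy symbol instead, which later steps move from front to back without changing the control.

**Memory games.** A memory game has $n$ bits $y_0,\dots,y_{n-1}$, initially 0, and an explicit finite set of controls. One control is initial and some are *rejecting*. Each control $q$ names a cell $\iota(q)$.

In each round a prover picks $a\in\{0,1\}$, and a public fair coin $\xi$ is tossed. A table maps $(q,y_{\iota(q)},a,\xi)$ to the next control and the new content of that cell. We may assume that the next control records $\xi$.

**Lemma 3.** Given a memory game and an integer $T\ge2^n$ in binary, it is EXPTIME-hard to distinguish the following cases.

- *Yes:* some prover strategy never visits a rejecting control.
- *No:* under every strategy, with probability at least $1/2$, one of the first $T$ rounds starts in a rejecting control.

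## Appendix B: Proofs for Theorems

### B.1 Proof for Theorem 1

We define two MEMDPs on $\mathcal S\times\Delta_N$. At $(s,b)$ under action $a$, let
$$P_i^\circ(s',c)=P_i(s')\lambda(c|b^{s'}),\qquad \hat P_i(s',c)=\frac{c_i}{b_i}\bar P(s',c),$$
with $\hat P_i=P_i^\circ$ when $b_i=0$. Running $\bar\pi$ under $P_i^\circ$ from $(s_0,b)$ is the same as running $\pi_b$ under $P_i$. The family $\hat P$ is the mismatched model.

Since rounding preserves means, $\sum_c\hat P_i(s',c)=P_i(s')$. In particular, $\hat P_i$ is a probability distribution. For all $i$ we have
$$b_iP_i^\circ(s',c)=b_i^{s'}\bar P(s',c),\qquad b_i\hat P_i(s',c)=c_i\bar P(s',c). \tag{2}$$
When $b_i=0$, these hold because $b_i^{s'}=0$, and hence $c_i=0$ almost surely.

**Step 1: the mismatched model is solved by $\bar M$.** Fix $b\in\Delta_N$, draw $I\sim b$, and run any policy under $\hat P_I$ from $(s_0,b)$. Multiply the second identity of (2) along a history that ends with register $b'$. The joint probability of this history and of $I=i$ is then $b'_i$ times the probability of the history in $\bar M$. So the run has the same law as in $\bar M$, and the register is the exact posterior of $I$.

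A policy that ignores the register wins with probability $\mathcal V_i^\pi$ under $\hat P_i$, because the $s'$-marginal of $\hat P_i$ is $P_i$. By (1), the optimal value $\bar v(b)$ of $\bar M$ at $(s_0,b)$ satisfies $\bar v(b)\ge\mathrm{val}(M)$.

**Step 2: few steps are informative.** Call a step from $(s,b)$ under $a$ *informative* if two environments in the support of $b$ differ at $(s,a)$. Let $\Psi(b)=\sum_i\sqrt{b_i}$, so that $0\le\Psi\le\sqrt k$. By Jensen's inequality and the bound $\sum\sqrt{pq}\le1-\mathrm{TV}(p,q)^2/2$,
$$\mathbb E_{\bar P}\sqrt{c_i}\le\sum_{s'}P_b(s')\sqrt{b_i^{s'}}=\sqrt{b_i}\sum_{s'}\sqrt{P_b(s')P_i(s')}\le\sqrt{b_i}\Big(1-\tfrac12\mathrm{TV}(P_i,P_b)^2\Big).$$

Thus $\Psi$ never increases in expectation. At an informative step, the triangle inequality gives an $i$ with $b_i\ge1/N$ and $\mathrm{TV}(P_i,P_b)\ge\eta/2$. The expected decrease is then at least $\eta^2/(8\sqrt N)$. Under any policy in $\bar M$, the expected number of informative steps is therefore at most $8\sqrt{kN}/\eta^2$.

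**Step 3: return to the real model.** By (2),
$$\sum_ib_i\,\mathrm{TV}(\hat P_i,P_i^\circ)=\frac12\sum_{s',c}\bar P(s',c)\,\|c-b^{s'}\|_1\le\frac k{2N}. \tag{3}$$
At an uninformative step we have $c=b^{s'}=b$, so the left side is 0.

Run $\bar\pi$ under $\hat P_I$ and under $P_I^\circ$ with the same $I\sim b$. Couple each transition optimally until the runs first differ. The probability that they ever differ is at most the expected sum of $\mathrm{TV}(\hat P_I,P_I^\circ)$ along the first run.

By Step 1, conditioning each term on the history gives the left side of (3) at the current register. By Step 2, the expected sum is at most
$$\frac k{2N}\cdot\frac{8\sqrt{kN}}{\eta^2}=\frac{4k^{3/2}}{\eta^2\sqrt N}\le\frac\epsilon2 .$$
Hence $\sum_ib_iA(b,i)\ge\bar v(b)-\epsilon/2\ge\mathrm{val}(M)-\epsilon/2$ for every $b\in\Delta_N$.

**Step 4: the matrix game.** Every $b'\in\Delta$ is within $\ell_1$ distance $k/N\le\epsilon/2$ of the grid. By the minimax theorem,
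$$\hat v=\min_{b'\in\Delta}\max_{b\in\Delta_N}\sum_ib'_iA(b,i)\ge\mathrm{val}(M)-\epsilon .$$
Also $\hat v=\min_i\sum_b\mu(b)A(b,i)=\min_i\mathcal V_i^{\hat\pi}\le\mathrm{val}(M)$.

The MDP $\bar M$ has at most $|\mathcal S|(N+1)^{k-1}$ states. Its probabilities have length polynomial in $|M|$ and $\log N$. The algorithm solves this MDP, evaluates $k$ Markov chains of the same size, and solves one linear program. This gives the stated running time. ∎

### B.2 Proof for Theorem 2

**Step 1: the two-weight MDP.** Take $Q$, $v_0$ and $\Sigma_0$ from Lemma 2, and build a two-weight MDP with 11 states.

- The initial state has one action. With probability $1/2$ it loops, with weights $(1/3,2/3)$. Otherwise it moves to a uniformly random one of the ten states, with weights $(1,1)$.
- Each of the ten states keeps its actions from $Q$, with weights $(2/3,1/3)$ on all transitions.
- Each of the ten states $s$ also has a stop action, with $g_1=(1+v_0(s))/2$ and $g_2=-1/6$.

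Both products of weights tend to 0 along every infinite path.

**Step 2: the deadline.** The initial state loops exactly $n$ times with probability $2^{-(n+1)}$, and the agent observes $n$. Suppose that it then takes $n+d$ actions of $Q$ and stops at $s$. Then
$$X_1g_1+X_2g_2=\frac12\Big(\frac29\Big)^n\phi(d,s),\qquad \phi(d,s)=\Big(\frac23\Big)^d\Big(1+v_0(s)-\frac{2^{-d}}3\Big).$$

Since $|v_0(s)|\le1/20$, we have $\phi(0,s)\ge37/60$. Every other outcome is below $3/5$:

- for $d=1$, $\phi\le53/90$;
- for $d\ge2$, $\phi\le7/15$;
- for $d=-1$, $\phi\le23/40$;
- for $d\le-2$, $\phi<0$;
- never stopping gives 0.

Given any policy, modify it to stop after exactly $n$ actions, playing arbitrarily if it wanted to stop earlier. Under the natural coupling, no run loses by this change. So it suffices to consider policies that stop at $d=0$.

Among these, the task is to maximize the expectation of $v_0$ after $n$ steps. Backward induction gives a deterministic optimal policy, with value $m_n$ from the uniform start. Therefore $J^*$ is attained deterministically, and
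$$J^*=\sum_{n\ge0}2^{-(n+1)}\cdot\frac12\Big(\frac29\Big)^n\Big(\frac23+m_n\Big)=\frac3{16}+\frac\Sigma4 .$$

**Step 3: the MEMDP.** Lemma 1 gives an MEMDP with 25 states and $\mathrm{val}(M)=\frac{35}{64}+\frac\Sigma{16}$. A deterministic policy attains this value. Put $\theta=\frac{35}{64}+\frac{\Sigma_0}{16}$.

With $\varsigma=-1$, questions (a) and (b) have a positive answer exactly when the machine never halts. With $\varsigma=1$, question (c) has a positive answer exactly when it halts. ∎

### B.3 Proof for Theorem 3

For membership, run Algorithm 1 and accept if $\hat v\ge\theta-\epsilon$. Since $\eta\ge2^{-2|M|}$, this takes exponential time. For hardness we reduce from Lemma 3.

**Step 1: the construction.** We build a two-weight MDP whose transitions carry integer labels $z$.

At control $q$, the agent chooses a *report* $e\in\{0,1\}$ for the cell $\iota(q)$ and a prover move $a$. With probability $1-1/(2T)$, the round is executed as if the cell contained $e$. If the table writes $e'$, the label is $(e'-e)2^{\iota(q)}$.

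With probability $1/(2T)$ an *audit* begins instead. This transition has label $2^n$ if $q$ is rejecting and 0 otherwise. The audit has $n$ steps, indexed by $h=0,\dots,n-1$. In step $h$ the agent chooses $e_h\in\{0,1\}$, and the label is $-e_h2^h$. The choice $e_{\iota(q)}=e$ is forced. After the audit the agent must stop, with $g_1=g_2=-1$. There are no other stop actions.

Audit states need to record only $(q,e,h)$, so the size is polynomial. All labels satisfy $|z|\le T$. Put $\gamma=1-1/(4T)$ and $\tau=1/(100T^4)$. A transition with label $z$ has weights
$$\alpha_1=\gamma(1+\tau z),\qquad\alpha_2=\gamma/(1+\tau z).$$
Both lie in $(0,1)$, because $|\tau z|<1/(4T)$.

**Step 2: the value.** The round $\Gamma$ in which the audit begins is geometric with mean $2T$. The run has $t=\Gamma+n$ transitions, and the law of $t$ does not depend on the policy.

Let $Z$ be the sum of the labels, and let $\ell=\sum\ln(1+\tau z)$. Then
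$$X_1+X_2=2\gamma^t\cosh\ell,\qquad|\ell-\tau Z|\le t\tau^2T^2 .$$
The MEMDP given by Lemma 1 therefore has
$$\mathrm{val}(M)=v^*-\tfrac12\inf_\pi\mathcal E(\pi),\qquad v^*=\tfrac12-\tfrac12\mathbb E\gamma^t,\qquad\mathcal E(\pi)=\mathbb E^\pi[\gamma^t(\cosh\ell-1)].$$
The number $v^*$ is a rational of polynomial length, obtained by summing a geometric series.

As long as all reports have been true, the sum of the labels so far equals $\sum_hy_h2^h$.

**Step 3: yes-instances.** The agent reports truthfully, follows the winning prover, and chooses $e_h=y_h$ in the audit. Then $Z=0$.

We have $\cosh\ell-1\le\frac12\ell^2\cosh\ell$ and $\gamma^t\cosh\ell\le1$. Also $\mathbb Et^2\le2\mathbb E\Gamma^2+2n^2\le18T^2$. Hence
$$\mathcal E\le\tfrac12\tau^4T^4\,\mathbb Et^2\le9\tau^4T^6\le\frac{\tau^2}{1000T}.$$

**Step 4: no-instances.** Fix any policy. Generate an infinite run without audits, and then cut it at an independent $\Gamma$. Let $\Gamma^*$ be the first round of the uncut run that starts in a rejecting control or contains a false report.

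Until its first false report, the agent is a legal prover. So $\Gamma^*\le T$ with probability at least $1/2$, and
$$\Pr(\Gamma=\Gamma^*\le T)\ge\frac12\cdot\frac1{2T}\Big(1-\frac1{2T}\Big)^T\ge\frac1{8T}.$$

On this event $Z=\sum_h(y_h-e_h)2^h$, plus $2^n$ if the control is rejecting. In the rejecting case $Z\ge1$. Otherwise $e_{\iota(q)}\ne y_{\iota(q)}$, so $Z\ne0$ by uniqueness of binary expansions.

On the same event $t\le2T$, which gives $\gamma^t\ge1/2$ and $|\ell|\ge\tau-2\tau^2T^3\ge\tau/2$. Since $\cosh\ell-1\ge\ell^2/2$ on every run,
$$\mathcal E\ge\frac1{8T}\cdot\frac12\cdot\frac{\tau^2}8=\frac{\tau^2}{128T}.$$

The choice $\theta=v^*-\tau^2/(2000T)$ and $\epsilon=\tau^2/(1000T)$ separates the two cases. ∎

## Appendix C: Proofs for the Lemmas

### C.1 Proof for Lemma 1

The MEMDP consists of a start state, absorbing states *win* and *lose*, and two copies of the two-weight MDP. The target is *win*. From the start state, a fair coin selects a copy. Environment $i$ uses the index $j=i$ in the first copy and $j=3-i$ in the second.

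Under index $j$, each transition probability is multiplied by its weight $\alpha_j$. The missing mass is split equally between *win* and *lose*. A stop action leads to *win* with probability $(1+g_j)/2$ and to *lose* otherwise.

The probability of a history inside a copy is its original probability times the product of its weights. By bounded convergence, the run is absorbed almost surely. The probabilities of *win* and *lose* differ only through stop actions, and their difference is $J_j(\pi)$. So the copy is won with probability $(1+J_j(\pi))/2$.

A policy for $M$ induces policies $\pi$ and $\pi'$ in the two copies. Its winning probabilities in the two environments are
$$\frac12+\frac{J_1(\pi)+J_2(\pi')}4\qquad\text{and}\qquad\frac12+\frac{J_2(\pi)+J_1(\pi')}4 .$$
Their average is at most $\frac12+\frac14J^*$. When $\pi'=\pi$, both equal $\frac12+\frac14(J_1(\pi)+J_2(\pi))$. All the claims follow. ∎

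### C.2 Proof for Lemma 2

**Step 1: configurations as numbers.** Let the alphabet be $\{0,\dots,D-1\}$ with $D\ge2$, and let the controls be $\{0,\dots,C-1\}$. Put
$$L=CD,\qquad R=4000L^4,\qquad K=30L^2,\qquad\beta=9/R^2 .$$
Encode control $q$ and queue $b_0b_1\cdots b_\ell$, with front symbol $b_0$, by
$$r=Dq+\sum_{i=0}^{\ell}b_iR^{-i},\qquad p=R^{-\ell}.$$
The applicable rule has index $j=Dq+b_0\in\{0,\dots,L-1\}$. We have $0\le r\le L$, $0<p\le1$ and $0\le r-j\le D/R$.

Suppose that rule $l$ selects control $q'$ and appends $w_0\cdots w_d$. Define
$$h_l=Dq'\le L,\qquad a_l=\sum_iw_iR^{-i}\le L,\qquad\rho_l=R^{-d}\le1 .$$
For every $l$, applicable or not, define the polynomials
$$r^{[l]}=R(r-l)+h_l+a_lp,\qquad p^{[l]}=\rho_lp .$$
The next configuration is encoded by $(r^{[j]},p^{[j]})$.

**Step 2: linear updates and scores.** Let $x=(1,r,p,rp,p^2)$, so that $\|x\|_\infty\le L$. Expanding the products gives a rational matrix $B_l$ with
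$$B_lx=\big(1,\ r^{[l]},\ p^{[l]},\ r^{[l]}p^{[l]},\ (p^{[l]})^2\big).$$
Each row of $B_l$ has $\ell_1$ norm at most $R+RL+L\le3RL$.

Let $\chi_l=1$ if rule $l$ belongs to the halting control, and $\chi_l=0$ otherwise. We claim that there is a rational vector $f_l$ with
$$f_l\cdot x=r^2-\frac{(r^{[l]})^2}{R^2}+\frac{\varsigma\chi_l}4 . \tag{4}$$
To see this, write $r^{[l]}/R=r-t_l$, where $t_l=l-(h_l+a_lp)/R$. The term $r^2$ cancels, and the first two terms of (4) equal $2rt_l-t_l^2$. This is linear in $x$. The two coefficients of $t_l$ have absolute values summing to at most $L$, so $\|f_l\|_1\le2L+L^2+\frac14\le3L^2$.

For an encoded configuration with applicable rule $j$,
$$\Big|\frac{r^{[l]}}R-(j-l)\Big|\le\frac{3L}R\le\frac1{10}.$$
So $(r^{[l]}/R)^2$ is at most $0.01$ for $l=j$ and at least $0.81$ for $l\ne j$. The halting terms of two rules differ by at most $1/4$. Therefore
$$f_j\cdot x-f_l\cdot x>\tfrac12\qquad\text{for all }l\ne j. \tag{5}$$

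**Step 3: the ten-state MDP.** The states are the pairs $(i,\pm)$ with $i\in\{1,\dots,5\}$. For $w\in\mathbb R^5$ with $\|w\|_\infty\le K/5$, the formula
$$Q_w(i,\pm)=\frac1{10}\pm\frac{w_i}{2K}$$
defines a probability distribution on them. If a vector $v$ has the form $v(i,\pm)=m\pm Ky_i$, then
$$\sum_sQ_w(s)v(s)=m+w\cdot y. \tag{6}$$

The actions are the rules $l$. At state $(i,\pm)$, action $l$ moves according to $Q_w$ with
$$w=f_l\pm K\beta\,(\text{row }i\text{ of }B_l).$$
This is allowed, since $\|w\|_\infty\le3L^2+810L^3/R\le6L^2=K/5$.

Let $r_n$, $x_n$ and $j_n$ describe the configuration after $n$ steps of the machine. Put $u_n=\beta^n/(20KL)$ and $v_0(i,\pm)=\pm Ku_0x_{0,i}$. Then $\|v_0\|_\infty\le1/20$ and $m_0=0$. We claim that for all $n$,
$$(\Phi^nv_0)(i,\pm)=m_n\pm Ku_nx_{n,i},\qquad m_{n+1}=m_n+u_n\,f_{j_n}\cdot x_n. \tag{7}$$

The first identity holds for $n=0$. Assume it for $n$. By (6), the value of action $l$ at $(i,\pm)$ in the next iteration is
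$$m_n+u_n\big(f_l\cdot x_n\pm K\beta(B_lx_n)_i\big).$$
For every $l$ we have $|K\beta(B_lx_n)_i|\le810L^4/R<1/4$. By (5), the maximum is attained at $l=j_n$ in all ten states.

Since $B_{j_n}x_n=x_{n+1}$ and $\beta u_n=u_{n+1}$, this maximum equals
$$m_n+u_nf_{j_n}\cdot x_n\pm Ku_{n+1}x_{n+1,i}.$$
Averaging over the ten states gives the second identity of (7). The first identity for $n+1$ follows.

**Step 4: the sum.** All series below converge absolutely. We use (7), the identities $\sum_{n>t}9^{-n}=9^{-t}/8$ and $9^{-t}u_t=u_0R^{-2t}$, and then (4):
$$\Sigma=\frac{u_0}8\sum_{t\ge0}R^{-2t}\,f_{j_t}\cdot x_t=\frac{u_0}8\sum_{t\ge0}\Big(R^{-2t}r_t^2-R^{-2(t+1)}r_{t+1}^2+\frac\varsigma4R^{-2t}\chi_{j_t}\Big).$$
The $r_t$ are bounded, so the squares telescope, and
$$\Sigma=\frac{u_0r_0^2}8+\frac{\varsigma u_0}{32}\sum_{t\ge0}R^{-2t}\chi_{j_t}.$$
Take $\Sigma_0=u_0r_0^2/8$. The last sum is positive if the machine halts and zero otherwise. ∎

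### C.3 Proof for Lemma 3

The lemma is a padded form of the theorem of Goldwasser, Kalai, and Rothblum (2015) that every language in P has a public-coin proof system with a logarithmic-space, polynomial-time verifier. We give the argument for completeness.

Fix a language in EXPTIME and an input. For some $d$ polynomial in the input length, a one-tape machine decides the input within $2^d$ steps on a cyclic tape of $2^d$ cells. We may assume that cell 0 holds a special symbol at time $2^d$ exactly when the input is accepted.

Identify the cell contents, including the head and its state, with elements of a field $\mathbb F$ of characteristic 2. The local update rule is then a polynomial $F$ of constant degree in three variables. Let $C_t:\mathbb F^d\to\mathbb F$ be the multilinear extension of the tape at time $t$. Let $\mathrm{eq}$ and $\mathrm{nx}$ be the multilinear extensions of equality and of the cyclic successor relation. Then
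$$C_{t+1}(z)=\sum_{i,j,l\in\{0,1\}^d}\mathrm{eq}(z,j)\,\mathrm{nx}(i,j)\,\mathrm{nx}(j,l)\,F\big(C_t(i),C_t(j),C_t(l)\big).$$
The functions $\mathrm{eq}$, $\mathrm{nx}$ and $C_0$ can be evaluated in polynomial space by direct summation.

The verifier starts from the claim that $C_{2^d}(0)$ is the special symbol. The sum-check protocol (Lund et al. 1992) reduces a claim about one value of $C_{t+1}$ to claims about three values of $C_t$. The prover then sends the restriction of $C_t$ to a curve of degree at most 2 through the three points. This is a polynomial of degree at most $2d$. The verifier checks it against the three claims and keeps only its value at a random point of the curve.

An honest prover always turns a true claim into a true claim. A false claim leads to rejection or to another false claim, except with probability $O(d)/|\mathbb F|$. After $2^d$ reductions, the verifier evaluates $C_0$ itself. With $|\mathbb F|=2^{O(d)}$ large enough, the total error is at most $1/2$.

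The verifier uses public coins and polynomial space, and it finishes in exponential time against every prover. Take its binary work tape as the memory. Take its state, head positions and last coin as the control, with the input built into the table. After accepting, it idles forever in non-rejecting controls. This memory game is computable in polynomial time. Let $T$ be an exponential bound on the running time, increased to at least $2^n$. ∎
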